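# The Exact Worst Case of Sampled Saddle Points in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** A player who cannot solve a large zero-sum game may draw $m$ i.i.d. rows and $n$ i.i.d. columns and play the saddle point of the resulting subgame. We determine the worst case of this procedure exactly. For every game, with ties broken by an infinitesimal random perturbation, the probability that a fresh column beats the sampled policy is stochastically dominated by the Beta$(m,n)$ law. The number of actions in use is dominated by a hypergeometric law with mean $mn/(m+n-1)$. The two bounds hold jointly, and a single hide-and-seek game attains them for all $m$ and $n$. They remain informative when the rows outnumber the columns, where the classical scenario bound is void. We deduce the exact game-independent confidence of the sampled saddle-point algorithm at zero tolerance, when the opponent's number of rows is unrestricted. We also prove a sharp support bound for symmetric games, and exponential tail bounds for nondegenerate linear programs whose variables and constraints are both sampled.

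## I. Introduction

When the matrix of a zero-sum game is too large to write down, one can still solve a random piece of it. Bopardikar, Borri, Hespanha, Prandini and Di Benedetto [1] turned this idea into the *sampled saddle-point* (SSP) algorithm. Each player draws a subgame, solves it, and hopes that the opponent, who has drawn different actions, cannot beat the computed value. Their question was how likely this hope is to fail, in terms of the subgame sizes alone.

The known answers treat the $m$ sampled rows as arbitrary decision variables fitted to $n$ random constraints. They bound the chance that a fresh column beats the fitted policy by $m/(n+1)$. For a square subgame this bound allows complete overfitting, in which almost every unsampled action of either player beats the sampled saddle point.

We show that this happens in no game. Because the rows are random too, the correct bound is $m/(m+n)$. The risks of the two players therefore sum to at most one on average. For the same reason, a square subgame needs at most about half of its actions. We find the sharp bounds on the full distributions of these quantities.

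### Related Work

The guarantees of [1] rest on the scenario approach [2]; see also the sampling lemma of [3]. Campi and Garatti [4] proved the optimal violation bound for convex programs with a given number of variables. They later obtained bounds in terms of the observed number of support constraints [5]. We borrow their method of writing a moment identity and majorizing an indicator function. Constraint sampling [6] and variable sampling [7] have also been studied for linear programs. These results randomize one side of the problem.

Clarkson [8] and Wagner and Welzl [9] connected random sampling with the upper bound theorem for polytopes. The comparison of a program with its reversal in Section IV is in the spirit of that work.

Support sizes have been studied for games with independent entries. Goldman [10] computed the probability of a pure saddle point. For Gaussian $n\times n$ games, Faris and Maier [11] bounded the probability of full support by $2^{1-n}$, and Jonasson [12] showed that the mean support is $(1/2+o(1))n$. Roberts [13] treated Cauchy entries, and recent fluctuation results appear in [14], [15]. The support law is also known for uniformly random tournaments [16] and for symmetric games with sign-invariant entries [17]. Our bounds allow any cost function of the sampled actions and assume no moments.

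### Contributions

First, we prove a sharp joint bound on the risk and the support size of a sampled saddle point. It holds for every game under i.i.d. sampling and a specified tie-breaking rule. The only special feature of matrix games that it uses is that, without ties, the two supports have equal size.

Second, we obtain the exact worst case of both security notions of [1] at zero tolerance, taken over all games and all numbers of rows sampled by the opponent.

Third, we show that the law of [16], [17] is the upper envelope for all sampled symmetric games. We also show that the thresholds $m/(m+n)$ and $mn/(m+n)$ persist, up to lower-order terms, for nondegenerate linear programs.

### Organization

Section II sets up the model. Section III contains the main bounds. Section IV treats symmetric games and linear programs. Section V solves the extremal game, without using Sections III and IV.

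## II. Sampled Saddle Points

A *game* consists of three probability spaces, for rows, columns and noise, and a measurable real cost $J(u,d,w)$. Player $P_1$ chooses rows and minimizes. Player $P_2$ chooses columns and maximizes.

**Assumption II.1 (Independence).** The rows $u_1,u_2,\dots$, the columns $d_1,d_2,\dots$ and the noise variables $w_{ij}$ are independent draws from their respective spaces.

We write $A_{ij}=J(u_i,d_j,w_{ij})$ and call $(A_{ij})_{i\le m,\,j\le n}$ the $m\times n$ *subgame*. If $J$ ignores $w$, the game is *noiseless*. This is the setting of [1], with finite or continuous action sets. If $J$ depends only on $w$, the subgame has i.i.d. entries.

A matrix is *nondegenerate* if no mixed policy supported on $k$ actions has more than $k$ pure best responses. A game is nondegenerate if its subgames of all sizes are almost surely nondegenerate. The following fact is classical.

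**Lemma II.1.** *A nondegenerate matrix has a unique saddle point, and its two supports have equal size.*

*Proof.* Let $(y,z)$ be a saddle point, and let $\mathrm{BR}$ denote the set of pure best responses. Each support lies in the best-response set of the other policy, so
$$|\mathrm{supp}\,z|\le|\mathrm{BR}(y)|\le|\mathrm{supp}\,y|\le|\mathrm{BR}(z)|\le|\mathrm{supp}\,z|.$$
Hence $\mathrm{supp}\,y=\mathrm{BR}(z)$ and $\mathrm{BR}(y)=\mathrm{supp}\,z$. With $z$ fixed, the same inequalities are therefore active at every point of the polytope of optimal $y$. This polytope is thus a single point. The same holds for $z$. ∎

To break ties, give the rows and columns independent labels $s_i,t_j$, uniform on $(0,1)$, and put
$$A^\gamma_{ij}=A_{ij}+\gamma e^{s_it_j}.$$
If a policy on $k$ rows has $k+1$ best responses in $A^\gamma$, then a $k\times(k+1)$ block with a row of ones appended is singular. Its determinant is a polynomial in $\gamma$. The coefficient of $\gamma^k$ is $\det(e^{s_it_j})$, where the appended row has label $0$. This is almost surely nonzero, because a nontrivial sum of $k+1$ distinct real exponentials has at most $k$ real zeros. The same argument applies to policies on columns.

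The perturbed subgame is therefore nondegenerate for all but finitely many $\gamma$. Its saddle point is a bounded semialgebraic function of $\gamma$, so it converges as $\gamma\downarrow0$. The limit $(y^*,z^*)$ is a saddle point of the original subgame. We call it the *sampled saddle point* and denote its value by $v$.

**Remark II.1 (Ties).** The rule has no effect when the saddle point is unique. Otherwise our results concern this selection and not an arbitrary one.

Column $j$ *beats* the sampled saddle point if $\sum_i y_i^*A_{ij}>v$. Row $i$ beats it if $\sum_jA_{ij}z_j^*<v$. Let $\mathcal F$ be generated by the rows, columns, noise and labels of the subgame. The *risks* of the players are
$$\rho_1=\mathrm P(\text{column } n+1\text{ beats it}\mid\mathcal F),\qquad \rho_2=\mathrm P(\text{row } m+1\text{ beats it}\mid\mathcal F).$$
Let $K$ be the larger of the support sizes of $y^*$ and $z^*$.

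Now let $P_2$ play a mixed policy $z$ on the $\ell$ fresh columns $n+1,\dots,n+\ell$. In the SSP algorithm, $z$ is a security policy of the matrix formed by these columns and $m'$ fresh rows. Player $P_1$ is *surprised* if $\sum_{i,j}y_i^*A_{ij}z_j>v$.

The *algorithm* is secure with confidence $1-\delta$ if $\mathrm P(\text{surprise})\le\delta$. The *policy* $y^*$ is secure with confidence $1-\delta$ if $\mathrm P(\text{surprise}\mid\mathcal F)\le\delta$. These are the two notions of [1] with tolerance $\epsilon=0$. Our $(m,n,m',\ell)$ is their $(m_1,n_1,m_2,n_2)$.

## III. A-priori Probabilistic Guarantees

Define
$$B(\theta)=\sum_{i=0}^{m-1}\binom{m+n-1}{i}\theta^i(1-\theta)^{m+n-1-i},\qquad H(r)=\sum_{k\ge r}\frac{\binom nk\binom{m-1}{k-1}}{\binom{m+n-1}{m}}.$$
Here $B$ is the upper tail of the Beta$(m,n)$ law. The function $H$ is the upper tail of a hypergeometric law that is symmetric in $m,n$ and has mean $mn/(m+n-1)$.

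**Theorem III.1 (Risk and support).** *Under Assumption II.1, the sampled saddle point of every game satisfies*
$$\mathrm P(K\ge r,\ \rho_1\ge\theta)\le H(r)\,B(\theta)\tag{1}$$
*for all integers $m,n,r\ge1$ and all $\theta\in[0,1]$. The same holds for $\rho_2$, with $m$ and $n$ exchanged in $B$. The ring game of Section V gives equality for all $m,n,r,\theta$.*

Taking $r=1$ bounds the risk alone, and taking $\theta=0$ bounds the support alone. The means of the two laws and Hoeffding's inequalities, with and without replacement, give the following.

**Corollary III.2.** *In the setting of Theorem III.1, for all $t\ge0$:*

1. *$\mathrm E\rho_1\le \frac m{m+n}$, $\ \mathrm E\rho_2\le\frac n{m+n}$, and $\mathrm P(\rho_1+\rho_2\ge1+2t)\le2e^{-2(m+n-1)t^2}$.*
2. *$\mathrm EK\le\frac{mn}{m+n-1}$, and $\mathrm P\big(K\ge\frac{mn}{m+n-1}+t\big)\le e^{-2t^2/\min(m,n)}$.*
3. *The subgame has a pure saddle point with probability at least $\frac{m!\,n!}{(m+n-1)!}$.*
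4. *If $m=n$, then $\mathrm P(K=n)\le 2/\binom{2n}{n}$.*

Part 3 says that Goldman's formula [10] is a lower bound for every game. Part 4 improves the Gaussian bound $2^{1-n}$ of [11] to order $\sqrt n\,4^{-n}$, again for every game.

**Theorem III.3 (Exact security).** *Under Assumption II.1, for every game, every way of choosing $z$ on the $\ell$ fresh columns, and every $\delta\in(0,1)$,*
$$\mathrm P(\text{surprise})\le1-\prod_{i=0}^{\ell-1}\frac{n+i}{m+n+i},\tag{2}$$
$$\mathrm P\big(y^*\text{ is not secure with confidence }1-\delta\big)\le B\big(1-(1-\delta)^{1/\ell}\big).\tag{3}$$
*When $P_2$ runs the SSP algorithm, each right-hand side equals the supremum of the left-hand side over all noiseless games and all $m'$.*

**Remark III.1 (Comparison with the scenario bound).** Conditioning on the rows and applying [4] gives
$$\mathrm P(\rho_1>\theta)\le\sum_{i<m}\binom ni\theta^i(1-\theta)^{n-i}.$$
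Theorem III.1 replaces $n$ by $n+m-1$, so the randomness of the rows is worth $m-1$ extra columns. The old bound equals $1$ when $n<m$. For $m=n=100$ and $\theta=0.6$ it equals $1-0.6^{100}$, whereas $B(\theta)\approx0.002$.

When $n\gg m$ the numerical gain is small. The least $n$ that makes the right side of (2) at most $\delta$ is $(1+O(\delta))m\ell/\delta$. In that regime Theorem III.3 shows that the order of the sample size in [1] is unavoidable for the SSP algorithm.

**Remark III.2 (The rows must be sampled).** Take two fixed rows with costs $d$ and $1-d$, and one column $d$ uniform on $[0,1]$. Then $\rho_1=\max(d,1-d)$ has mean $3/4$, which exceeds $m/(m+n)=2/3$.

*Proof of Theorem III.1.* We treat $\rho_1$; exchanging the players gives the claim for $\rho_2$. Since $B$ is continuous, it suffices to bound $\mathrm P(K\ge r)$ and, for $0<\theta<1$, $\mathrm P(K\ge r,\rho_1>\theta)$. In Steps 1–4 the game is nondegenerate.

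*Step 1: An identity shared by all games.* For the $k\times k$ subgame, define a measure on $[0,1]^2$ by
$$M_k(E)=\mathrm P\big(K=k,\ (1-\rho_2,1-\rho_1)\in E\big).$$
Fix $k$ rows and $k$ columns of the $m\times n$ subgame. By Lemma II.1, they are the supports of its saddle point if and only if two conditions hold:

- the saddle point of this $k\times k$ block has full support;
- none of the other $m-k$ rows and $n-k$ columns beats it.

In that case the block and the subgame have the same risks. Given the data of the block, the other rows and columns beat it independently. Hence, for the $m\times n$ subgame,
$$\mathrm P\big(K=k,\ (1-\rho_2,1-\rho_1)\in E\big)=\int_E\binom mk\binom nk p^{m-k}q^{n-k}\,dM_k(p,q).\tag{4}$$

Put $D=\partial^2/\partial p\,\partial q$ and $g=mn\,p^{m-1}q^{n-1}$. The integrand in (4) is $D^{k-1}g/k!^2$. Summing over $k$ shows that
$$\sum_{k\ge1}\frac1{k!^2}\int D^{k-1}f\,dM_k=\int_0^1\!\!\int_0^1 f\,dp\,dq\tag{5}$$
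for $f=g$, both sides being $1$. The measures $M_k$ do not depend on $m,n$. So (5) holds for every polynomial $f$.

*Step 2: A larger class of test functions.* Put $\xi=p-\theta$ and $\eta=q-(1-\theta)$. Then $\eta<0$ corresponds to $\rho_1>\theta$, and the *antidiagonal* $p+q=1$ is the line $\xi+\eta=0$.

Call a function *admissible* if it is a linear combination of polynomials and of the functions
$$\xi^i\eta^j\,\mathbf 1_{\xi>0}\quad(i\ge j),\qquad \xi^i\eta^j\,\mathbf 1_{\eta<0}\quad(i\le j).\tag{6}$$
Let $D$ act on the polynomial factors and leave the indicators unchanged. It preserves $i-j$, so it preserves admissibility.

We claim that (5) holds for admissible $f$. Consider the first type in (6). Choose polynomials in $\xi$ that are uniformly bounded on $[-1,1]$ and converge pointwise there to $\mathbf 1_{\xi>0}$. Let $h_N$ be $i!$ times their $i$-fold primitives from $0$. For each $l\le i$,
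$$h_N^{(l)}(\xi)\to\frac{i!}{(i-l)!}\,\xi^{i-l}\mathbf 1_{\xi>0}$$
boundedly and pointwise. Apply (5) to $h_N(\xi)\eta^j$. Only derivatives of order $l\le j\le i$ occur, so dominated convergence proves the claim. The second type is handled in the same way.

*Step 3: A majorant for the risk.* The expansion of $g$ in the monomials $\xi^i\eta^j$ has nonnegative coefficients. Let $g_+$ collect the terms with $i>j$, and let $g_-=g-g_+$. Define the admissible function
$$f=g_+\mathbf 1_{\xi>0}+g_-\mathbf 1_{\eta<0}.$$
We claim that for every $l\ge0$,
$$D^lf\ge\mathbf 1_{\eta<0}\,D^lg\quad\text{on }[0,1]^2,\text{ with equality on the antidiagonal.}\tag{7}$$

The difference of the two sides is $(\mathbf 1_{\xi>0}-\mathbf 1_{\eta<0})D^lg_+$. It vanishes wherever the indicators agree, which includes the antidiagonal. If $\xi>0$ and $\eta\ge0$, it is nonnegative because the coefficients are. It remains to show that $D^lg_+\le0$ when $\xi\le0$ and $\eta<0$.

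Put $a=-\xi/\theta$ and $b=-\eta/(1-\theta)$, both in $[0,1]$. Then $D^lg$ is a nonnegative multiple of $(1-a)^\mu(1-b)^\nu$ for some integers $\mu,\nu\ge0$. Since $D$ preserves $i-j$, the polynomial $D^lg_+$ is the same multiple of
$$\sum_{i=1}^{\mu}\binom\mu i(-a)^iS_i,\qquad S_i=\sum_{j<i}\binom\nu j(-b)^j.$$
By Taylor's theorem, $(1-b)^\nu-S_i$ is zero or has the sign of $(-1)^i$. Thus $(-1)^iS_i\le(-1)^i(1-b)^\nu$, and the sum is at most
$$(1-b)^\nu\big((1-a)^\mu-1\big)\le0.$$
This proves (7).

*Step 4: Including the support size.* In the coordinates $(\xi,\eta)$, define
$$Th(\xi,\eta)=\int_{-\eta}^{\xi}\int_{-s}^{\eta}h(s,t)\,dt\,ds.$$
This is the integral of $h$ over the right triangle with axis-parallel legs, apex $(\xi,\eta)$, and hypotenuse on the antidiagonal. Below the antidiagonal both integrals are reversed, so the two signs cancel. The triangle lies in the unit square. Hence $T$ preserves nonnegativity on the square, and $Th=0$ on the antidiagonal.

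If $h=\xi^i\eta^j\chi$ is one of the functions (6), with $\chi$ its indicator, direct integration gives
$$Th=\frac{\xi^{i+1}\eta^{j+1}}{(i+1)(j+1)}\,\chi+c\,\xi^{i+j+2}\mathbf 1_{\xi>0}+c'\eta^{i+j+2}\mathbf 1_{\eta<0}$$
for constants $c,c'$. For a monomial the same form holds without indicators. So $T$ preserves admissibility, and $DTh=h$.

Let $F=T^{r-1}D^{r-1}f$. For $k\ge r$ we have $D^{k-1}F=D^{k-1}f$. For $k<r$ we have $D^{k-1}F=T^{r-k}D^{r-1}f$, which is nonnegative by (7) and vanishes on the antidiagonal. Therefore, for all $k\ge1$,
$$D^{k-1}F\ge\mathbf 1_{k\ge r}\,\mathbf 1_{\eta<0}\,D^{k-1}g,$$
with equality on the antidiagonal. By (4) and (5),
$$\mathrm P(K\ge r,\ \rho_1>\theta)\le\int_0^1\!\!\int_0^1F\,dp\,dq.\tag{8}$$

The right side of (8) does not depend on the game. Equality holds whenever every $M_k$ is carried by the antidiagonal. By Proposition V.1, the ring game is nondegenerate and has this property, and its left side equals $H(r)B(\theta)$. So the right side equals $H(r)B(\theta)$.

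Repeating this step with $f=g$, and without the factor $\mathbf 1_{\eta<0}$, gives $\mathrm P(K\ge r)\le H(r)$.

*Step 5: Arbitrary games.* Regard the labels as parts of the actions. By Section II and Fubini's theorem, the game with cost $J+\gamma e^{st}$ is nondegenerate for almost every $\gamma$. Let $\gamma\downarrow0$ along a sequence of such values.

The saddle points and values converge, so $K\le\liminf K^\gamma$. A column that beats the limit also beats the perturbed saddle point for all small $\gamma$. Fatou's lemma therefore gives $\rho_1\le\liminf\rho_1^\gamma$. A second use of Fatou's lemma transfers both bounds of Step 4 to the limit. ∎

*Proof of (2) and (3).* A surprise requires that one of the $\ell$ fresh columns beat the sampled saddle point. Hence
$$\mathrm P(\text{surprise}\mid\mathcal F)\le1-(1-\rho_1)^\ell.$$
The right side increases with $\rho_1$, so Theorem III.1 lets us replace $\rho_1$ by a Beta$(m,n)$ variable. This gives (3). It also gives (2), whose product is the $\ell$th moment of the Beta$(n,m)$ law. Sharpness is proved in Section V. ∎

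## IV. Guarantees for Symmetric Games and Linear Programs

In self-play, one sample $u_1,\dots,u_n$ serves both players. A *symmetric game* has $A_{ij}=J(u_i,u_j,w_{ij})$ with $J(u,u',w)=-J(u',u,w)$. The $u_i$ are i.i.d., and the variables $w_{ij}=w_{ji}$ are i.i.d. and independent of the $u_i$. We break ties as before, now with the perturbation $\gamma\,\mathrm{sgn}(s_i-s_j)$. Let $K$ be the support size of the resulting optimal policy.

**Theorem IV.1 (Symmetric games).** *For every symmetric game, every $n\ge1$ and every odd $r\ge 1$,*
$$\mathrm P(K\ge r)\le2^{1-n}\sum_{k\ge r,\ k\text{ odd}}\binom nk.$$
*Equality holds for uniformly random tournaments. A fresh action beats the optimal policy with probability at most $1/2$.*

For $n=r=3$ this contains the classical fact that at most about a quarter of the triples in a large tournament are cyclic.

*Proof.* A skew-symmetric matrix of even order with off-diagonal entries $\pm1$ has odd determinant. So for almost every $\gamma$, the perturbation makes all even principal minors almost surely nonzero. By the argument of Step 5, it suffices to treat games with this property.

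We recall the standard uniqueness argument (cf. [17]). Let $y$ be optimal, with support $R$, and let $Z=\{j:(y^\top A)_j=0\}\supseteq R$. Every principal submatrix indexed by a set between $R$ and $Z$ is singular. Hence $R=Z$, and $|R|$ is odd. As in Lemma II.1, $y$ is unique.

For a sample of size $k$, let $M_k$ be the law, restricted to $K=k$, of the conditional probability $p$ that a fresh action does not beat the optimal policy. As in (4),
$$\mathrm P(K=k)=\binom nk\int p^{n-k}\,dM_k.$$
Summing over $k$ and using linearity, we get
$$\sum_{k\text{ odd}}\frac1{k!}\int Q^{(k)}\,dM_k=Q(1)-Q(0)$$
for every polynomial $Q$. Take
$$Q(p)=\sum_{j\ge r}\binom nj2^{j-n}\big(p-\tfrac12\big)^j,$$
which is $p^n$ minus its Taylor polynomial of degree $r-1$ at $1/2$.

For odd $k\ge r$, the $k$th term of the identity is $\mathrm P(K=k)$. For odd $k<r$, Taylor's theorem gives a point $p'\in[0,1]$ with
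$$Q^{(k)}(p)=Q^{(r)}(p')\frac{(p-1/2)^{r-k}}{(r-k)!}\ge0,$$
because $r-k$ is even. Thus $\mathrm P(K\ge r)\le Q(1)-Q(0)$, which is the stated bound. For random tournaments $p=1/2$ always, so equality holds.

Finally, a fresh action beats the optimal policy exactly when it belongs to the support for the enlarged sample. By exchangeability, this has probability $\mathrm EK_{n+1}/(n+1)$, where $K_{n+1}$ is the size of that support. The bound just proved gives $\mathrm EK_{n+1}\le(n+1)/2$. ∎

We now return to Assumption II.1 and consider a program with sampled variables and sampled constraints:
$$\min_{y\ge0}\ \sum_{i\le m}c_iy_i\quad\text{subject to}\quad\sum_{i\le m}y_iA_{ij}\ge b_j\quad(j\le n).\tag{9}$$
Here $c_i=c(u_i)$ and $b_j=b(d_j)$, where $c$ and $b$ are measurable functions of arbitrary sign. Call (9) *nondegenerate* if, almost surely and for all sizes, every square submatrix of $\binom{A}{b^\top}$ and of $(A\ \ c)$ is nonsingular.

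Let $\mathcal O$ be the event that (9) has an optimal solution. On $\mathcal O$, let $K$ be the number of positive variables, and let $\rho$ be the conditional probability that the solution violates a fresh constraint.

**Theorem IV.2 (Linear programs).** *Let (9) be nondegenerate and $m,n\ge2$. Put $N=m+n-2$ and $h=(m-1)(n-1)/N$. For all $t\ge0$,*
$$\mathrm P\Big(\mathcal O,\ \rho\ge\tfrac{m-1}{N}+t\Big)\le(m+n)^3e^{-2Nt^2},\qquad \mathrm P\big(\mathcal O,\ K\ge1+h+t\big)\le(m+n)^3e^{-2t^2/h}.$$

The program may be infeasible or unbounded, so identity (5) is unavailable. We compare (9) with its reversal instead.

*Proof.* The dual constraints are $Az\le c$ and $z\ge0$. By complementary slackness and the argument of Lemma II.1, an optimal pair is unique and its supports have equal size.

Call a $k\times k$ block *positive* if the equations $y^\top A=b^\top$ and $Az=c$, restricted to the block, have positive solutions. Let $q$ and $p$ be the probabilities that these solutions satisfy a fresh primal and a fresh dual constraint, respectively. Let $M_k$ be the law of $(p,q)$ restricted to positive blocks. Then (4) holds with the event $\mathcal O$ added on the left, and $\rho=1-q$. In particular,
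$$\binom{k+i}k\binom{k+j}k\int p^iq^j\,dM_k\le1\qquad(i,j\ge0).\tag{10}$$
The program with data $(-A,-b,-c)$ has the same positive blocks. Ties have probability zero, so its pair $(p,q)$ is $(1-p,1-q)$. Hence (10) also holds for $(1-p,1-q)$.

For $k\ge2$ we have
$$(1-p)^{1-k}=\sum_{i\ge0}\binom{i+k-2}{k-2}p^i,\qquad\sum_{i\ge0}\frac{\binom{i+k-2}{k-2}}{\binom{i+k}{k}}=\sum_{i\ge0}\frac{k(k-1)}{(i+k)(i+k-1)}=k.$$
The two versions of (10) therefore give
$$\int\big((1-p)(1-q)\big)^{1-k}dM_k\le k^2,\qquad\int(pq)^{1-k}dM_k\le k^2.\tag{11}$$
These bounds are trivial for $k=1$.

Let $X\sim\mathrm{Bin}(m-1,1-p)$ and $Y\sim\mathrm{Bin}(n-1,1-q)$ be independent, and put $\pi_k(p,q)=\mathrm P(X=Y=k-1)$. The integrand of (4) equals
$$\frac{mn}{k^2}\,\pi_k(p,q)\big((1-p)(1-q)\big)^{1-k}.$$
Where $p+q<1$, the inequality $p^{m-1}\le(1-q)^{m-1}$ shows that it is also at most
$$\frac{mn}{k^2}\,\pi_k(1-q,q)\,(pq)^{1-k}.$$
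Use the first expression on $p+q\ge1$ and the second on $p+q<1$. By (11), for $k\ge1$,
$$\mathrm P(\mathcal O,K=k,\rho\ge\theta)\le2mn\,\sup\{\pi_k(p,q):p+q\ge1,\ q\le1-\theta\}.\tag{12}$$

For the first claim, take $\theta=(m-1)/N+t$. The event $X=Y$ says that $X+(n-1-Y)=n-1$. The left side is a sum of $N$ independent Bernoulli variables, each with mean at most $q\le1-\theta$. Its mean is therefore at most $n-1-Nt$, and Hoeffding's inequality gives $\pi_k\le e^{-2Nt^2}$. The case $K=0$ contributes at most $(1-\theta)^n\le\pi_1(1,1-\theta)$, which obeys the same bound.

For the second claim, take $\theta=0$. If $X=Y=k-1$, then $\big((n-1)X+(m-1)Y\big)/N=k-1$. This weighted sum has mean $h(2-p-q)\le h$, and the squares of its weights sum to $h$. Hence $\pi_k\le e^{-2t^2/h}$ whenever $k\ge1+h+t$.

Summing (12) over $k$ proves both claims, since $2mn\min(m,n)+1\le(m+n)^3$. ∎

## V. Hide-and-Seek on a Ring

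Player $P_2$ hides a treasure at a point $d$ of the ring $\mathbb R/\mathbb Z$. Player $P_1$ picks a starting point $u$ and walks in the positive direction until she reaches it. In the *ring game* the cost is the distance walked, which is the fractional part $\{d-u\}$. We also use an *exponential version*, with cost $e^{\lambda\{d-u\}}$ for some $\lambda>0$. Rows and columns are sampled uniformly.

**Proposition V.1 (The extremal game).** *Both versions are nondegenerate and have $\rho_1+\rho_2=1$. The variables $K$ and $\rho_1$ are independent, with upper tails $H$ and $B$.*

*Proof.* The sampled points are almost surely distinct. Against a policy on $k$ rows, the expected cost is strictly increasing in $d$ on each of the $k$ arcs between those rows. So there are at most $k$ best responses. The argument for columns is the same, and nondegeneracy follows.

Around the ring, the $m+n$ points form alternating runs of rows and columns. Relabel the last points of these runs as $u_1,d_1,\dots,u_k,d_k$ in cyclic order, with indices modulo $k$. Put
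$$a_i=\{d_i-u_i\},\qquad b_i=\{u_{i+1}-d_i\}.$$
On the arc $[u_i,u_{i+1})$, let $\sigma(d)$ be the signed distance from $d_i$. Thus $\sigma$ has slope $1$, vanishes at each $d_i$, and drops from $b_{i-1}$ to $-a_i$ at $u_i$.

In the ring game, give $u_i$ the weight $y_i=b_{i-1}+a_i$. These weights sum to one. The expected cost $C(d)$ has slope $1$ and drops by $y_i$ at $u_i$. Hence $C=v+\sigma$ for a constant $v$.

In the exponential version, take $y_i$ proportional to $e^{\lambda b_{i-1}}-e^{-\lambda a_i}$. Now $C'=\lambda C$ between the rows, and $C$ drops by $y_i(e^\lambda-1)$ at $u_i$. For a suitable $v>0$, the function $C-ve^{\lambda\sigma}$ is therefore continuous on the ring and solves the same differential equation. It must vanish, so
$$C(d)=v\,e^{\lambda\sigma(d)}.\tag{13}$$

In both versions $C(d_i)=v$, and $C>v$ exactly on the arcs $(d_i,u_{i+1})$. These arcs contain no sampled column.

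For the other player, give $d_i$ the weight $a_i+b_i$ in the ring game, and a weight proportional to $e^{\lambda b_i}-e^{-\lambda a_i}$ in the exponential version. The same computation shows that the expected cost takes a common value at all the $u_i$. It is smaller exactly on the arcs $(u_i,d_i]$, which contain no sampled row. The two policies are thus best responses to each other, and they form the unique saddle point.

It follows that $K$ is the number of runs of rows, $\rho_1=\sum_ib_i$ and $\rho_2=\sum_ia_i=1-\rho_1$. Moreover, $\rho_1$ is the total length of those gaps between consecutive sampled points that end at a row. There are $m$ such gaps.

Rotate the first sampled column to $0$. The vector of the $m+n$ gaps is uniform on the simplex and independent of the order of the remaining points. Given that order, $\rho_1$ therefore has the Beta$(m,n)$ law. The order determines $K$. There are $\binom{m+n-1}m$ equally likely patterns of rows and columns. In exactly $\binom nk\binom{m-1}{k-1}$ of them, the rows occupy $k$ of the $n$ arcs between columns. ∎

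This already makes (2) and (3) exact against an opponent who sees $y^*$. An SSP opponent does not see it, so one more construction is needed.

*Proof of sharpness in Theorem III.3.* Mark each row independently with probability $\kappa>0$. Give a marked row the cost $\{d-u\}<1$, and an unmarked row the cost $e^{\lambda\{d-u\}}\ge1$. Use the same random points and marks for all $\lambda$.

The $\ell$ columns of $P_2$ cut the ring into $\ell$ arcs. Let $G$ be the event that each arc contains one of his marked rows. This event is independent of $\mathcal F$, and $\mathrm P(G)\to1$ as $m'\to\infty$. On $G$, the unmarked rows of his subgame are strictly dominated. His unique security policy $z$ is therefore that of the ring game on his marked rows. By the proof of Proposition V.1, it is positive on all $\ell$ columns. It does not depend on $\lambda$.

With probability $(1-\kappa)^m$, no row of $P_1$ is marked. Conditionally on this event, $\rho_1$ has the Beta$(m,n)$ law, and neither $\rho_1$ nor $\sigma$ depends on $\lambda$. By (13), the outcome is $v\sum_jz_je^{\lambda\sigma(d_j)}$, where the sum runs over the columns of $P_2$. If $G$ holds and some $\sigma(d_j)>0$, this exceeds $v$ for all large $\lambda$. So, when no row of $P_1$ is marked, Fatou's lemma gives
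$$\liminf_{\lambda\to\infty}\mathrm P(\text{surprise}\mid\mathcal F)\ge1-(1-\rho_1)^\ell-\mathrm P(G^c).$$
Let $\lambda\to\infty$, then $m'\to\infty$, and then $\kappa\to0$. By Fatou's lemma again, the left sides of (2) and (3) approach their right sides. ∎

## VI. Conclusions and Future Directions

When the actions of both players are sampled i.i.d. and ties are broken as in Section II, the ring game is the worst case for both the risk and the support size, at every subgame size. This gives the exact zero-tolerance confidence of the SSP algorithm against an opponent with an unrestricted number of rows. It also gives sharp distribution-free bounds on the supports of sampled matrix games.

We do not know whether (1) holds exactly for general linear programs, where our proof loses a polynomial factor. The exact worst case for a fixed number $m'$ of opponent rows is also open. It would be interesting to know whether every sampled general-sum game has, with high probability, some equilibrium obeying a similar support bound.
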